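# ESCAPING SADDLE POINTS AGAINST A CONSTRAINED MAXIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust learning the maximizing player usually chooses weights in a simplex. The guarantees that nonconvex-strongly-concave minimax methods reach a local minimum need a Lipschitz Hessian of the value function, and an active constraint destroys this property. We determine what the constraint costs. Let $\epsilon$ and $\epsilon_H$ be the gradient and curvature tolerances. On the simplex, with fixed smoothness constants, we find an approximate local minimum in time $2^{O(\epsilon_H^{-4})}$ times a polynomial in the dimensions and $1/\epsilon$. Under Gap-ETH the exponent is optimal up to a constant factor. For fixed $\epsilon_H$, finding such a point therefore takes polynomial time, although we show that recognizing one is NP-hard. With Hessian-vector products, the number of stochastic oracle calls is polynomial in the inverse tolerances and polylogarithmic in the dimensions. For convex domains of bounded $\ell_p$-diameter with $1\le p<2$, the worst-case number of projections is $2^{\Theta(\epsilon_H^{-4p/(2-p)})}$ up to polynomial factors, unconditionally. At $p=2$ it is exponential in the dimension.

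## 1 INTRODUCTION

Distributionally robust training, adversarial training and policy evaluation all lead to problems of the form

$$\min_{x\in\mathbb R^d}\ \Phi(x):=\max_{y\in\mathcal Y}f(x,y),\qquad f(x,y)=\mathbb E_\xi[F(x,y;\xi)],\tag{1}$$

where $\mathcal Y\subseteq\mathbb R^n$ is convex and $f$ is nonconvex in $x$ and strongly concave in $y$. A stationary point of $\Phi$ may be a saddle, so one asks for an approximate local minimum.

### 1.1 MINIMAX OPTIMIZATION ON THE SIMPLEX

The PRGDA algorithm (Anonymous) is stated for an arbitrary convex $\mathcal Y$, and its minimax experiments use the simplex $\Delta_n$. Its analysis takes the Lipschitz continuity of $\nabla^2\Phi$ from Luo et al. (2022), whose maximizer is unconstrained. This property already fails on $\Delta_2$. For $f(x,y)=xy_1-\frac14\|y-(0,1)\|^2$ we have $\Phi(x)=\frac12\max\{x,0\}^2$ near the origin. This raises a question.

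*What does it cost to escape saddle points when the maximizer is confined to the simplex, and which property of the domain sets that cost?*

One might expect no extra cost, since $x$ is unconstrained and the inner problem is easy. One might also expect a cost exponential in $n$, since each face of the simplex can give $\Phi$ a different Hessian. Both expectations are wrong. The cost is exponential in the inverse curvature tolerance and polynomial in $n$.

**Table 1:** Second-order guarantees for minimax optimization. SOSP means second-order stationary point.

| Name | Reference | Needs Lipschitz $\nabla^2\Phi$ | Output |
|---|---|---|---|
| MCN | Luo et al. (2022) | yes | SOSP |
| Perturbed GDmax | Huang et al. (2022) | yes | SOSP |
| PRGDA | Anonymous | yes | SOSP |
| Randomized smoothing | Guan & So (2026) | no | Goldstein SOSP (weaker) |
| FSE | this paper | no | approximate local minimum |

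### 1.2 THE ROLE OF THE DOMAIN

The maximizer's response can cancel negative curvature of $f(\cdot,y)$. An unconstrained maximizer can do so on a subspace of dimension $n$. A maximizer on the simplex has only one unit of mass to move. Every large subspace contains a step whose effect is spread thinly over many weights, and one unit of mass cannot respond to it effectively. Either such a step decreases $\Phi$, or there are few directions of negative curvature and we can search them exhaustively.

**Table 2:** The cost of finding an approximate local minimum with fixed smoothness constants, omitting polynomial factors.

| Domain | Upper bound | Lower bound |
|---|---|---|
| simplex | $2^{O(\epsilon_H^{-4})}$ | $2^{\Omega(\epsilon_H^{-4})}$ time, under Gap-ETH |
| $\ell_p$-diameter $1$, $p<2$ | $2^{O(\epsilon_H^{-4p/(2-p)})}$ | $2^{\Omega(\epsilon_H^{-4p/(2-p)})}$ projections |
| $\ell_2$-diameter $1$ | | $2^{\Omega(n)}$ projections at fixed tolerances |
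| cube $[0,1]^n$ | | NP-hard at fixed tolerances |

### 1.3 CONTRIBUTIONS

- We give an algorithm, Flat Step or Enumerate (FSE), that finds approximate local minima of (1). It needs neither strict complementarity nor a Hessian of $\Phi$. The exponential factor in its cost is independent of $d$, $n$ and $\epsilon$ (Theorem 1).
- On the simplex, we show that the exponential cost is purely computational. Polynomially many derivative queries suffice, with polylogarithmic dependence on the dimensions (Theorem 2).
- We prove that the exponent is optimal, for the simplex under Gap-ETH and for general domains unconditionally (Theorems 3 and 4).
- We show that recognizing an approximate local minimum is NP-hard in a regime where FSE finds one in polynomial time (Theorem 5).

## 2 RELATED WORK

### 2.1 SADDLE POINTS OF VALUE FUNCTIONS

Cubic regularization (Luo et al., 2022) and perturbed gradient methods (Huang et al., 2022; Anonymous) rely on a Lipschitz Hessian of $\Phi$. For functions with only a Lipschitz gradient, Guan & So (2026) and Lei et al. (2026) compute Goldstein SOSPs at polynomial cost. That notion allows Hessians at different nearby points to be averaged. It accepts the origin for $\max\{x,0\}^2-x^2/2$, although the function decreases quadratically to the left. Our notion rejects this point and implies the Goldstein condition (Proposition 1).

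### 2.2 CONSTRAINTS ON THE MINIMIZER

Under linear inequalities, checking second-order conditions is NP-hard (Murty & Kabadi, 1987), even at inverse polynomial accuracy (Nouiehed et al., 2018). Finding an exact local minimizer is also hard (Ahmadi & Zhang, 2022). The method of Nouiehed et al. takes time exponential in the number of inequalities. Polynomial algorithms exist for a weaker condition that tests curvature only on the active face (Lu et al., 2020), whose complexity is studied further by Kontogiannis et al. (2026). Cartis et al. (2022) measure optimality by the decrease of a Taylor model over a ball, and our definition is of this kind. They count evaluations and assume that the ball subproblems are solved globally. Our concern is the cost of that step.

### 2.3 TECHNIQUES THAT WE USE

Enumeration over a negative eigenspace goes back to Vavasis (1992). The dichotomy between a large eigenspace that contains a useful vector and a small one that can be enumerated appears in Arora et al. (2010). Lemma 2 is a form of Milman's (1970) lemma on flat vectors. Hiding a spherical cap is a standard device for oracle lower bounds (Brieden et al., 2001). What we add is a long step along a flat vector, the eigenvalue decay that holds when this step is unavailable, and instances showing that the resulting exponent is sharp.

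## 3 PRELIMINARY

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $y^*(x)$ for the maximizer in (1).

**Assumption 1.** $f(x,\cdot)$ is $\mu$-strongly concave, and the initial point satisfies $\Phi(x_0)-\inf\Phi\le\Delta_\Phi$.

**Assumption 2.** The gradients $\nabla F(\cdot;\xi)$ are unbiased and $L$-Lipschitz on $\mathbb R^{d+n}$, and $\|\nabla F-\nabla f\|\le\sigma$.

**Assumption 3.** $\nabla^2f$ is $\rho$-Lipschitz.

**Assumption 4.** $\mathcal Y$ is compact and convex, has $\ell_p$-diameter at most $D$, and is accessed by Euclidean projection.

The simplex has $p=1$ and $D=2$. As for PRGDA, put $\kappa=L/\mu$ and $\rho_\Phi=4\sqrt2\kappa^3\rho$. Given $\epsilon\le1$ and $\epsilon_H$, put

$$\delta=\frac{\epsilon}{\epsilon_H},\qquad \tau=\epsilon\delta=\epsilon_H\delta^2,\qquad \alpha=\frac1p-\frac12,\qquad \Lambda=\frac{\rho LD}{\epsilon_H^2}.$$

The radius $\delta$ is the scale at which curvature $\epsilon_H$ begins to outweigh slope $\epsilon$.

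**Definition 1.** A point $x$ is an *$(\epsilon,\epsilon_H)$-local minimum* if $\|\nabla\Phi(x)\|\le\epsilon$ and $\Phi(x+h)\ge\Phi(x)-\tau$ for all $\|h\|\le\delta$.

Our upper bounds hold in the range

$$\sqrt{\rho_\Phi\epsilon}\le\epsilon_H\le\mu,\tag{2}$$

which includes the usual choice $\epsilon_H=\sqrt{\rho_\Phi\epsilon}$ for small $\epsilon$. Definition 1 agrees with the usual target, up to constants, whenever the latter is available.

**Proposition 1.** (a) Suppose (2) holds and $\nabla^2\Phi$ is $\rho_\Phi$-Lipschitz. Every $(\epsilon,\epsilon_H)$-local minimum has $\nabla^2\Phi(x)\succeq-\frac73\epsilon_HI$. Conversely, $x$ is such a point if $\|\nabla\Phi(x)\|\le\epsilon/2$ and $\nabla^2\Phi(x)\succeq-\frac12\epsilon_HI$.

(b) In general, every $(\epsilon,\epsilon_H)$-local minimum is within $\delta/2$ of a point $\bar x$ with $\|\nabla\Phi(\bar x)\|\le4\epsilon$ and
$$\Phi(\bar x+h)\ge\Phi(\bar x)+\langle\nabla\Phi(\bar x),h\rangle-4\epsilon_H\|h\|^2\qquad(\|h\|\le\delta/2).$$
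In particular it is an $(\epsilon,8\epsilon_H,\delta)$-Goldstein SOSP in the sense of Guan & So (2026).

Throughout, $\beta$ is the failure probability. The symbol $\mathsf P$ denotes a universal polynomial in $L,\rho,\sigma,D,\Delta_\Phi,1/\mu,1/\epsilon,1/\epsilon_H$ and $\log(1/\beta)$, which may change between occurrences. Upper bounds on time count arithmetic operations, oracle calls and projections. Hardness statements concern Turing machines whose oracles answer to any requested precision.

## 4 PROPOSED ALGORITHM

Let $p<2$, let $q$ be its conjugate exponent, and set

$$\theta=\frac{\epsilon_H}{8},\qquad s=\frac{\theta}{2\rho},\qquad k=\big\lceil(1536\Lambda)^{1/\alpha}\big\rceil,\qquad R=\delta+D,$$

$$\eta=\min\Big\{\frac\epsilon8,\ \frac\theta{12},\ \frac{\theta s}{24(1+D)},\ \frac{\tau}{48R(1+R+L)}\Big\}.$$

At the current point $x$, let $y^*=y^*(x)$ and write

$$g=(g_x,g_y)=\nabla f(x,y^*),\qquad H=\begin{pmatrix}A&B^T\\B&-C\end{pmatrix}=\nabla^2f(x,y^*).$$

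Each round begins by computing $\hat y\in\mathcal Y$, a vector $\hat g$ and a symmetric matrix $\hat H$ with

$$\|\hat y-y^*\|,\ \|\hat g-g\|,\ \|\hat H-H\|\le\eta.\tag{3}$$

In particular $\|\hat H\|\le2L$ and $\hat C\succeq\frac\mu2I$. Our model of $\Phi$ expands $f$ to second order and keeps the constraint:

$$\hat Q(h,y)=\hat g^Tw+\tfrac12w^T\hat Hw\ \text{ with } w=(h,y-\hat y),\qquad \hat m(h)=\max_{y\in\mathcal Y}\hat Q(h,y)-\max_{y\in\mathcal Y}\hat Q(0,y).$$

Let $-a_1\le-a_2\le\cdots$ be the eigenvalues of $\hat A$, with orthonormal eigenvectors $v_j$. Let $r$ be the number of indices with $a_j>\theta$, and define

$$S=\sum_{j\le r}a_jv_jv_j^T,\qquad \mathcal G=\Big\{c=\delta\sum_{j\le r}l_j\sqrt{\tfrac{\theta}{ka_j}}\,v_j:\ l\in\mathbb Z^r,\ \|c\|\le\delta\Big\}.$$

If $r=0$, then $\mathcal G=\{0\}$. For $c\in\mathcal G$ put

$$m_c(h)=\hat m(h)+\tfrac12(h-c)^TS(h-c)+\theta\|h\|^2,\qquad \mathrm{val}(c)=\min_{\|h\|\le\delta}m_c(h).\tag{4}$$

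Since $\hat A+S+2\theta I\succeq\theta I$, each problem (4) is a convex-concave saddle problem.

**Algorithm 1** Flat Step or Enumerate (FSE)

Start at $x=x_0$ and repeat the following round.

1. Compute estimates satisfying (3).
2. *Gradient step.* If $\|\hat g_x\|>\epsilon/2$, set $x\leftarrow x-\hat g_x/(2\kappa L)$ and start a new round.
3. *Flat step.* If $a_j\ge\theta(k/j)^\alpha$ for some $j\le\min\{k,d\}$, find a unit vector $v\in\mathrm{span}(v_1,\dots,v_j)$ with $\|\hat Bv\|_q\le2Lj^{-\alpha}$ and $\langle\hat g_x,v\rangle\le0$. Set $x\leftarrow x+sv$ and start a new round.
4. *Enumeration.* Estimate $\mathrm{val}(c)$ within $\tau/16$ for every $c\in\mathcal G$. If all estimates exceed $-\tau/2$, **return** $x$.
5. Choose $c$ whose estimate is at most $-\tau/2$. Find $\|h\|\le\delta$ with $m_c(h)\le\mathrm{val}(c)+\tau/16$, and set $x\leftarrow x+h$.

The flat step has length $s$, which does not shrink with $\epsilon$. It may leave a true local minimum that would be expensive to certify, and this is why finding can be easier than recognizing. Its threshold varies with $j$ so that step 4 is reached only when the $a_j$ decay at a definite rate. This keeps the grid at size $2^{O(k)}$, with no logarithm in the exponent.

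## 5 CONVERGENCE ANALYSIS

The proofs of the two theorems below are in Appendices A and B.

### 5.1 MAIN THEOREM FOR RUNNING TIME

**Theorem 1.** Let Assumptions 1–4 and (2) hold with $1\le p<2$. With probability at least $1-\beta$, FSE returns an $(\epsilon,\epsilon_H)$-local minimum using $\mathsf P\,(d+n)^{O(1)}$ stochastic gradients and time

$$11^k\,\mathsf P\,(d+n)^{O(1)},\qquad k=\Big\lceil\Big(\frac{1536\rho LD}{\epsilon_H^2}\Big)^{2p/(2-p)}\Big\rceil.$$

### 5.2 MAIN THEOREM FOR ORACLE COMPLEXITY

**Theorem 2.** Suppose in addition that $p=1$, that each $F(\cdot;\xi)$ is $C^2$, and that Hessian-vector products of stored samples are available. Then FSE can be implemented, with a time bound of the same form, using $\mathsf P\log^2(d+n)$ stochastic gradients and Hessian-vector products.

This covers every closed convex subset of the simplex, including the capped simplices used for conditional value at risk. One random sketch evaluates all the exponentially many subproblems.

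## 6 LOWER BOUNDS

All instances in this section have $\sigma=0$. The proofs are in Appendix C.

### 6.1 MAIN THEOREMS FOR FINDING A LOCAL MINIMUM

**Theorem 3.** Fix $L=3$, $\mu=\rho=1$ and $\epsilon_H=\sqrt{\rho_\Phi\epsilon}$.

(a) Under randomized Gap-ETH there is $c_1>0$ such that no algorithm finds an $(\epsilon,\epsilon_H)$-local minimum on $\mathcal Y=\Delta_n$, with probability $2/3$, in time $2^{c_1\Lambda^2}\mathsf P\,(d+n)^{O(1)}$.

(b) On $\mathcal Y=[0,1]^n$, finding such a point is NP-hard for some fixed $\epsilon>0$.

At the tolerances used for PRGDA, the complexity on the simplex is therefore $2^{\Theta(\epsilon^{-2})}$ up to polynomial factors.

**Theorem 4.** There is an absolute constant $c_2>0$ with the following property. Let $1\le p\le2$, $\kappa\ge3$ and $\sqrt{\rho\epsilon}\le\epsilon_H\le c_2L$, and let the integer $N\ge1$ satisfy $N^\alpha\le c_2\Lambda$. Any randomized algorithm that finds an $(\epsilon,\epsilon_H)$-local minimum with probability $2/3$ under Assumptions 1–4 needs at least $\frac23e^{N/8}-1$ projections in the worst case. This holds with $d=N$ and $n=N+1$, even if $f$ is known.

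For fixed $p<2$ and large $\Lambda$, taking $N=\lfloor(c_2\Lambda)^{1/\alpha}\rfloor$ matches the exponent of Theorem 1 in each of $\rho,L,D,\epsilon_H$. For $p=2$, every $N$ is allowed once $\Lambda\ge1/c_2$. PRGDA makes at most one projection per gradient evaluation. Its polynomial guarantee, read through Definition 1, thus cannot extend to all convex domains.

### 6.2 MAIN THEOREM FOR RECOGNIZING A LOCAL MINIMUM

**Theorem 5.** Fix $L=3$, $\mu=\rho=1$, $\mathcal Y=\Delta_n$ and $\epsilon=1/n$. For some fixed $\epsilon_H\in(0,1]$, it is NP-hard to distinguish the following two cases for a given stationary point $x$:

- $x$ minimizes $\Phi$ over the ball of radius $\delta$ around $x$;
- $x$ is not an $(\epsilon,\epsilon_H)$-local minimum.

On the same instances, FSE finds an $(\epsilon,\epsilon_H)$-local minimum in polynomial time.

## 7 CONCLUSION

Confining the maximizer to the simplex makes the cost of escaping saddle points $2^{\Theta(\epsilon_H^{-4})}$, under Gap-ETH. Dimension-free exponents persist for domains bounded in $\ell_p$ with $p<2$ and fail at $p=2$. Our bounds use the Euclidean smoothness constants of $f$, which may themselves grow with $n$ in a particular model. The lower bounds concern Definition 1 and do not apply to weaker stationarity notions. We have not optimized the constants or the degree of $\mathsf P$, and we make no claim about practical performance. The sharp polynomial in Theorem 2 remains open.

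## REFERENCES

A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.*, 2022.

Anonymous. Escaping saddle point efficiently in minimax and bilevel optimizations. Manuscript under double-blind review.

S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.

C. Cartis, N. Gould and Ph. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization*. SIAM, 2022.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

J. Guan and A. M.-C. So. On computing Goldstein approximate second-order stationary points of structured nonsmooth nonconvex programs. arXiv:2607.24122, 2026.

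M. Huang, K. Ji, S. Ma and L. Lai. Efficiently escaping saddle points in bilevel optimization. arXiv:2202.03684, 2022.

A. Kontogiannis, I. Panageas and V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

M. Lei, T. K. Pong, M.-C. Yue, L. Zeng and H. Zhang. A Gaussian smoothing-based zeroth-order method for Goldstein second-order stationarity. arXiv:2607.21258, 2026.

T. Lin, C. Jin and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

S. Lu, M. Razaviyayn, B. Yang, K. Huang and M. Hong. Finding second-order stationary points efficiently in smooth nonconvex linearly constrained optimization problems. *NeurIPS*, 2020.

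L. Luo, Y. Li and C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. *NeurIPS*, 2022.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

V. Milman. Operators of class $C_0$ and $C_0^*$. *Teor. Funkcii Funkcional. Anal. i Priložen.*, 1970.

K. Murty and S. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.*, 1987.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.

M. Nouiehed, J. Lee and M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.

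I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

S. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.*, 1992.

## A PROOF OF THEOREM 1

We first give two expansions of $\Phi$, one for short steps and one for long steps. Let $Q(h,y)=g^Tw^*+\frac12w^{*T}Hw^*$ with $w^*=(h,y-y^*)$, and let $m(h)=\max_{y\in\mathcal Y}Q(h,y)$.

**Lemma 1.** (a) For all $h$, $\ |\Phi(x+h)-\Phi(x)-m(h)|\le\rho_\Phi\|h\|^3/12$.

(b) If $\rho\|h\|\le\mu/2$, then
$$\Phi(x+h)-\Phi(x)\le\langle g_x,h\rangle+\tfrac12h^TAh+D\|Bh\|_q+\tfrac\rho3\|h\|^3.$$

*Proof.* (a) The function $Q$ is $L$-smooth and $\mu$-strongly concave in $y$. The point $y^*$ maximizes $Q(0,\cdot)$ over $\mathcal Y$, because the optimality condition is the same as for $f(x,\cdot)$. By Proposition 2, the maximizers of $Q(h,\cdot)$ and of $f(x+h,\cdot)$ are both within $\kappa\|h\|$ of $y^*$. For every $y$ within this distance, Taylor's theorem gives
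$$|f(x+h,y)-\Phi(x)-Q(h,y)|\le\tfrac\rho6(1+\kappa^2)^{3/2}\|h\|^3\le\rho_\Phi\|h\|^3/12.$$
Now maximize over these $y\in\mathcal Y$.

(b) Let $y=y^*+u\in\mathcal Y$. Optimality of $y^*$ and Assumption 3 give
$$f(x,y)\le\Phi(x)-\tfrac\mu2\|u\|^2,\qquad \|\nabla_xf(x,y)-g_x-B^Tu\|\le\tfrac\rho2\|u\|^2,\qquad \|\nabla^2_{xx}f(x,y)-A\|\le\rho\|u\|.$$
Expanding $f(\cdot,y)$ at $x$, we get
$$f(x+h,y)-\Phi(x)\le\langle g_x,h\rangle+\tfrac12h^TAh+u^TBh+\tfrac\rho6\|h\|^3+\Big[\tfrac\rho2\|u\|\|h\|^2-\tfrac{\mu-\rho\|h\|}{2}\|u\|^2\Big].$$
The bracket is at most $\rho^2\|h\|^4/(4\mu)\le\rho\|h\|^3/8$. Hölder's inequality gives $u^TBh\le D\|Bh\|_q$. ∎

The term $D\|Bh\|_q$ bounds the maximizer's response. It can be made small in any large subspace.

**Lemma 2.** In any $j$-dimensional subspace $V\subseteq\mathbb R^d$, one can find in polynomial time a unit vector $v$ with $\|\hat Bv\|_q\le\|\hat B\|j^{-\alpha}$.

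*Proof.* If $\hat B$ has a nontrivial kernel in $V$, take $v$ there. Otherwise start at $v=0$, and call a coordinate of $\hat Bv$ tight if its modulus is $1$. While fewer than $j$ coordinates are tight, some nonzero direction in $V$ keeps them all fixed. By injectivity it changes some other coordinate, and we follow it until one more coordinate becomes tight. After at most $j$ moves, $w=\hat Bv$ satisfies $\|w\|_\infty=1\le\|w\|/\sqrt j$. Hence
$$\|w\|_q\le\|w\|_\infty^{1-2/q}\|w\|^{2/q}\le j^{-\alpha}\|w\|.$$
Normalize $v$. ∎

**Lemma 3.** A gradient step decreases $\Phi$ by at least $\epsilon^2/(32\kappa L)$. A flat step decreases it by at least $\theta s^2/12$.

*Proof.* In a gradient step $\eta\le\|\hat g_x\|/4$. Since $\Phi$ is $2\kappa L$-smooth, the decrease is at least $(\frac12\|\hat g_x\|^2-\eta\|\hat g_x\|)/(2\kappa L)\ge\epsilon^2/(32\kappa L)$.

For a flat step, Lemma 2 supplies $v$, after a change of sign if needed. The choice of $k$ gives $k^\alpha\ge12LD/(\theta s)$. So the test in step 3 implies both $2LDj^{-\alpha}\le a_js/6$ and $a_j\ge\theta$. Since $\rho s=\theta/2\le\mu/2$, Lemma 1(b) and (3) give
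$$\begin{aligned}\Phi(x+sv)-\Phi(x)&\le\eta s+\tfrac12(\eta-a_j)s^2+D(2Lj^{-\alpha}+\eta)s+\tfrac16\theta s^2\\&\le-\tfrac13a_js^2+\tfrac16\theta s^2+\tfrac1{12}\theta s^2\le-\tfrac1{12}\theta s^2.\qquad∎\end{aligned}$$

Next we show that the grid is small whenever no flat step is taken.

**Lemma 4.** If step 4 is reached, then $r\le k$ and $|\mathcal G|\le11^k$.

*Proof.* We have $a_j<\theta(k/j)^\alpha$ for all $j\le\min\{k,d\}$. If $d\ge k$, this gives $a_k<\theta$, so $r\le k$ in all cases. The grid points correspond to the $l\in\mathbb Z^r$ with $\sum_jl_j^2\theta/a_j\le k$. Using $\alpha\le\frac12$ and $k^k/k!\le e^k$, we obtain
$$|\mathcal G|\le e^k\prod_{j\le r}\sum_{l\in\mathbb Z}e^{-l^2\theta/a_j}\le e^k\prod_{j\le r}\Big(1+\sqrt{\pi a_j/\theta}\Big)\le e^k\prod_{j\le k}3(k/j)^{1/4}\le(3e^{5/4})^k\le11^k.\qquad∎$$

**Lemma 5.** A point returned in step 4 is an $(\epsilon,\epsilon_H)$-local minimum. Step 5 decreases $\Phi$ by at least $\tau/4$.

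*Proof.* Let $\|h\|\le\delta$ and $y\in\mathcal Y$. The vectors $w=(h,y-\hat y)$ and $w^*=(h,y-y^*)$ have norm at most $R$. Their difference $z=(0,y^*-\hat y)$ has norm at most $\eta$, and
$$\hat Q-Q-g^Tz=(\hat g-g)^Tw+\tfrac12w^T(\hat H-H)w+\tfrac12z^TH(w+w^*).$$
The right side has modulus at most $\eta R(1+R+L)\le\tau/48$. The constant $g^Tz$ cancels in $\hat m$, and $m(0)=0$, so $|\hat m(h)-m(h)|\le\tau/24$. By (2), $\rho_\Phi\delta^3\le\tau$. Lemma 1(a) then gives
$$|\Phi(x+h)-\Phi(x)-\hat m(h)|\le\tau/8.\tag{5}$$

Given $h$, round each coordinate $\langle h,v_j\rangle$ with $j\le r$ toward zero on the grid. This produces $c\in\mathcal G$ with $(h-c)^TS(h-c)\le r\theta\delta^2/k\le\theta\delta^2$. For this $c$,
$$\mathrm{val}(c)\le m_c(h)\le\hat m(h)+3\tau/16.$$

If $x$ is returned, then $\mathrm{val}(c)\ge-9\tau/16$ for every $c$. So $\hat m\ge-3\tau/4$ on the ball, and (5) gives $\Phi(x+h)\ge\Phi(x)-\tau$. Also $\|\nabla\Phi(x)\|\le\epsilon/2+\eta\le\epsilon$.

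In step 5 we have $\hat m(h)\le m_c(h)\le-3\tau/8$, and (5) gives the stated decrease. ∎

**Completion of the proof.** As long as (3) holds, Lemmas 3 and 5 bound the number of rounds by
$$1+\Delta_\Phi\big/\min\{\epsilon^2/(32\kappa L),\ \theta s^2/12,\ \tau/4\}\le\mathsf P.$$

To obtain (3), use minibatch gradients with error at most $\nu$ (Proposition 3(a)). Projected gradient ascent with stepsize $1/L$ satisfies
$$\|y_{i+1}-y^*\|\le(1-1/\kappa)\|y_i-y^*\|+\nu/L.$$
So $\mathsf P$ samples give $\|\hat y-y^*\|\le\eta/(2+2L+2\rho)$. It remains to estimate $\nabla f$ and $\nabla^2f$ at $(x,\hat y)$ within $\eta/2$. One minibatch gives the gradient. A difference quotient with increment $t$ gives a column of the Hessian within $\rho t/2+2\nu/t$. We make this at most $\eta/(2\sqrt{d+n})$ and symmetrize. The cost is $\mathsf P\,(d+n)^{O(1)}$ samples, and a union bound covers all estimates in all rounds.

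The eigendecomposition takes polynomial time. An exact decomposition of a nearby matrix suffices, since the difference can be absorbed in (3). The grid can be listed coordinate by coordinate in polynomial time per point. Proposition 3(b) computes $\max_y\hat Q(0,y)$ and solves each problem (4) to the required accuracy in $\mathsf P$ iterations. Lemma 4 now gives the time bound. ∎

## B PROOF OF THEOREM 2

Here $k\le\mathsf P$. Compute $\hat y$ and $\hat g$ as before. Let $\hat H$ be the average of $\mathsf P\log(d+n)$ sample Hessians at $(x,\hat y)$. Then $\|\hat H\|\le L$, and by Proposition 3(a) it is within $\eta/4$ of $\nabla^2f(x,\hat y)$. It suffices to implement a round with $\mathsf P\log(d+n)$ products with $\hat H$. Below, $\nu=1/\mathsf P$ is a sufficiently small accuracy.

**Eigenvectors.** If $d\le k$, read $\hat A$ with $d$ products. Otherwise, for $j=1,\dots,k$, let $A_j$ be the compression of $\hat A$ to $\{v_1,\dots,v_{j-1}\}^\perp$. Proposition 3(c) finds a unit vector $v_j$ in this subspace with $t_j:=v_j^T\hat Av_j\le\lambda_{\min}(A_j)+\nu$. The residual $z_j=A_jv_j-t_jv_j$ is orthogonal to $v_j$, and
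$$\|z_j\|^2\le\|(A_j-\lambda_{\min}(A_j)I)v_j\|^2\le2L\nu,\qquad A_j=t_jv_jv_j^T+z_jv_j^T+v_jz_j^T+A_{j+1}.$$
Let $\Pi$ be the projector onto $\{v_1,\dots,v_k\}^\perp$, and replace $\hat A$ by $\sum_{j\le k}t_jv_jv_j^T+A_{k+1}+\nu\Pi$. The change has norm at most $k\sqrt{2L\nu}+\nu\le\eta/4$, so (3) holds. On the range of $\Pi$, the new matrix is at least $\lambda_{\min}(A_j)+\nu\ge t_j$ for every $j$. After sorting, the $v_j$ are therefore exact eigenvectors for its $k$ smallest eigenvalues. The flat step needs only the $k$ further products $\hat Bv_j$.

**A dual formula.** For $\lambda\ge0$ put
$$J_\lambda=(\hat A+S+(2\theta+\lambda)I)^{-1},\qquad K_\lambda=\hat C+\hat BJ_\lambda\hat B^T,\qquad g_c=\hat g_x-Sc.$$
Exchange the minimum and maximum in (4), and dualize the constraint $\|h\|^2\le\delta^2$. Apart from the known term $\frac12c^TSc-\max_y\hat Q(0,y)$, the value $\mathrm{val}(c)$ equals
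$$\max_{\lambda\ge0}\ \max_{u\in\mathcal Y-\hat y}\Big\{(\hat g_y-\hat BJ_\lambda g_c)^Tu-\tfrac12u^TK_\lambda u-\tfrac12g_c^TJ_\lambda g_c-\tfrac12\lambda\delta^2\Big\}.\tag{6}$$
We have $\|g_c+\hat B^Tu\|\le G:=\epsilon+2LR$. The derivative of the braces in $\lambda$ is $\frac12\|J_\lambda(g_c+\hat B^Tu)\|^2-\frac12\delta^2$. It is nonpositive for $\lambda\ge G/\delta$, and its modulus is at most $G^2/\theta^2+\delta^2$. So, at an error of $\nu$, we may restrict $\lambda$ to a set of $\mathsf P$ values that does not depend on $c$.

Fix one such $\lambda$. The matrix $J_\lambda^{-1}$ has spectrum in $[\theta,\mathsf P]$, so a Neumann series of degree $\mathsf P$ gives a positive semidefinite approximation of $J_\lambda$ within $\nu$. We use it in place of $J_\lambda$ everywhere, which changes (6) by at most $\nu G^2$. Every $g_c$ lies in $\mathrm{span}(\hat g_x,v_1,\dots,v_r)$. Hence $\mathsf P$ products determine the linear and constant terms in (6) for all $c$ at once.

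**The sketch.** The matrix $K_\lambda$ has spectrum in $[\mu/2,\mathsf P]$. Truncating the binomial series for the square root gives a symmetric matrix $Z$, a polynomial of degree $\mathsf P$ in $K_\lambda$, with $\|Z^2-K_\lambda\|\le\nu$. Draw $T$ independent uniform vectors $w_i\in\{\pm1\}^n$ and put
$$\tilde K=\frac1T\sum_{i\le T}(Zw_i)(Zw_i)^T\succeq0.$$
Each coordinate of $Zw_i$ is sub-Gaussian with parameter at most $\|Z\|$, so a product of two coordinates is subexponential. With $T=\mathsf P\log(d+n)$, Bernstein's inequality and a union bound show that all entries of $\tilde K-Z^2$ have modulus at most $\nu$, with the required probability. Since $\|u\|_1\le D$,
$$|u^T(\tilde K-K_\lambda)u|\le2\nu D^2\qquad\text{for every }u\in\mathcal Y-\hat y.$$

Replace $K_\lambda$ by $\tilde K$ in (6). For each $c$ and $\lambda$, what remains is an explicit concave quadratic maximization with $\|\tilde K\|\le n\mathsf P$. It takes polynomial time and no derivative queries. For small enough $\nu$ the total error is at most $\tau/16$, which implements step 4. Step 5 solves a single problem (4) with $\mathsf P$ products. A union bound over the rounds finishes the proof. ∎

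## C PROOFS OF THE LOWER BOUNDS

### C.1 A COMMON CONSTRUCTION

Let $b\ge8$ be a constant, and put $\ell=L/3$ and $a=b\epsilon_H$. Assume
$$\rho\epsilon\le\epsilon_H^2,\qquad b^2\epsilon_H\le\ell.\tag{7}$$
For a matrix $0\preceq M\preceq I$ and $R_0=2a/\rho$, define
$$\phi(x)=aR_0^2\big(1-\exp(-x^TMx/(2R_0^2))\big).$$
Along any unit-speed line, the second and third derivatives of $e^{-\|w\|^2/2}$ are bounded by $1$ and $2$ respectively. A symmetric multilinear form on Euclidean space attains its norm on the diagonal. So $\|\nabla^2\phi\|\le a$, and $\nabla^2\phi$ is $\rho$-Lipschitz. Moreover,
$$\|\nabla\phi(x)\|\le\min\{a\|x\|,\,2a^2/\rho\},\qquad 0\le\tfrac a2x^TMx-\phi(x)\le\frac{a\|x\|^4}{8R_0^2}.\tag{8}$$
By (7), $\delta/R_0\le1/(2b)$. Hence the last term is at most $\tau/8$ when $\|x\|\le\delta$.

Our instances have the form
$$f(x,y)=-\phi(x)+\ell\big(\langle y,Wx-o\rangle-\tfrac12\|y-\bar y\|^2\big),\qquad\|W\|\le\sqrt2,\quad\bar y\in\mathcal Y.\tag{9}$$
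Such an $f$ is $L$-smooth, is $\ell$-strongly concave in $y$, and has a $\rho$-Lipschitz Hessian. Its value function is $\Phi=\psi-\phi$, where $\psi$ is convex, differentiable and nonnegative. In every instance $\Phi(0)=0$, so from $x_0=0$ we may take $\Delta_\Phi=aR_0^2$.

Let $\mathcal K$ be a compact convex set with support function $h_{\mathcal K}$. We say that $\psi$ *encloses $\mathcal K$ with reach $r_0$* if $\psi=0$ on $\mathcal K$ and
$$\psi(x)\ge\ell\big(\langle v,x\rangle-h_{\mathcal K}(v)-\|v\|^2\big)\qquad\text{for all }x\text{ and all }\|v\|\le r_0.$$
Let $\bar x$ be the projection of $x$ onto $\mathcal K$, and let $\mathrm d=\|x-\bar x\|$. Taking $v$ in the direction of $x-\bar x$, with length $\frac12\min\{\mathrm d,r_0\}$, gives
$$\psi(x)\ge\tfrac\ell4\,\mathrm d\min\{\mathrm d,r_0\}.\tag{10}$$

With enough reach, every approximate local minimum solves a global problem over $\mathcal K$.

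**Lemma 6.** Suppose $\mathcal K$ lies in the ball of radius $\delta/4$ about the origin, and $\psi$ encloses it with reach $r_0\ge12a^2/(\rho\ell)$. Then every $(\epsilon,\epsilon_H)$-local minimum $x$ satisfies
$$\mathrm d\le\frac{4\delta}{b},\qquad \bar x^TM\bar x\ge\max_{z\in\mathcal K}z^TMz-\frac{7\delta^2}{b}.$$

*Proof.* Convexity gives $\psi(x)\le\|\nabla\psi(x)\|\,\mathrm d$. By (10), (8) and $\|\nabla\Phi(x)\|\le\epsilon$,
$$\tfrac\ell4\min\{\mathrm d,r_0\}\le\|\nabla\psi(x)\|\le\epsilon+\min\{a\|x\|,\,2a^2/\rho\}.$$
The right side is less than $3a^2/\rho\le\ell r_0/4$, so the minimum on the left is $\mathrm d$. Now use $\epsilon\le a\delta/4$, $\|x\|\le\delta/4+\mathrm d$ and $\ell\ge ba\ge8a$. They give $\ell\,\mathrm d/8\le a\delta/2$, and hence $\mathrm d\le4\delta/b\le\delta/2$.

It follows that $\|x\|\le3\delta/4$, so all of $\mathcal K$ is within $\delta$ of $x$. For $z\in\mathcal K$, Definition 1 and (8) give
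$$-\tfrac a2x^TMx\le\Phi(x)\le\Phi(z)+\tau\le-\tfrac a2z^TMz+\tfrac98\tau.$$
Thus $x^TMx\ge z^TMz-3\delta^2/b$. Finally, $|x^TMx-\bar x^TM\bar x|\le\mathrm d\,(\|x\|+\|\bar x\|)\le4\delta^2/b$. ∎

### C.2 PROOF OF THEOREM 3

Take an instance of Proposition 4 with $N$ vertices, none isolated, and edge multiset $E$. Let $\mathrm{mc}$ be its maximum cut fraction, and set $b=\lceil112/\zeta\rceil$. Let $M$ be half the normalized Laplacian, so that $0\preceq M\preceq I$. Put
$$\omega_i=\sqrt{\deg(i)/(2|E|)},\qquad \mathcal K_t=\prod_i[-t\omega_i,t\omega_i].$$
Each vertex of $\mathcal K_t$ has norm $t$. At a vertex, $x^TMx$ equals $t^2$ times the fraction of edges cut by the signs of $x$. By convexity,
$$\max_{x\in\mathcal K_t}x^TMx=t^2\,\mathrm{mc}.\tag{11}$$

Write $y=(y^+,y^-,y^0)\in\Delta_{3N}$ and $\bar y=(0,0,\mathbf 1/N)$. Define
$$\psi(x;t)=\ell\max_{y\in\Delta_{3N}}\Big\{\langle y^+-y^-,x\rangle-t\langle y^++y^-,\omega\rangle-\tfrac12\|y-\bar y\|^2\Big\}.\tag{12}$$
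We claim that for $t\ge0$ this encloses $\mathcal K_t$ with reach $N^{-1/2}$. On $\mathcal K_t$ the braces are nonpositive and vanish at $\bar y$. If $\|v\|\le N^{-1/2}$, then $\|v\|_1\le1$. Let $y^\pm$ be the positive and negative parts of $v$, and let $y^0=(1-\|v\|_1)\mathbf 1/N$. Then $t\langle y^++y^-,\omega\rangle=h_{\mathcal K_t}(v)$ and
$$\|y-\bar y\|^2=\|v\|^2+\|v\|_1^2/N\le2\|v\|^2,$$
which proves the claim.

(a) Here $\ell=\rho=1$. Take $t=\delta/4$, $\epsilon_H^2=1/(12b^2\sqrt N)$ and $\epsilon=\epsilon_H^2/\rho_\Phi$. For large $N$, conditions (2) and (7) hold and Lemma 6 applies. By (11), every $(\epsilon,\epsilon_H)$-local minimum yields a number $\bar x^TM\bar x/t^2\in[\mathrm{mc}-\zeta,\mathrm{mc}]$, and this decides the instance. The oracles are computable to any precision in polynomial time, $\mathsf P=N^{O(1)}$, and $\Lambda^2=72^2b^4N$. A sufficiently small $c_1$ would therefore contradict Proposition 4.

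(b) Delete $y^0$ in (12), put $\bar y=0$, and maximize over $[0,1]^{2N}$. The same argument gives reach $1$. Lemma 6 then applies for every $N$ with the fixed tolerances $\epsilon_H=1/(4b^2)$ and $\epsilon=\epsilon_H^2/\rho_\Phi$. ∎

### C.3 PROOF OF THEOREM 4

Take $b=1200$, $c_2=1/(252b^2)$, $M=I$ and $r_0=D/(7N^\alpha)$. The hypotheses imply (7), $\ell\ge\mu$ and $r_0\ge12a^2/(\rho\ell)$. For a unit vector $u\in\mathbb R^N$, define
$$\mathcal Y_0=\{(v,w)\in\mathbb R^N\times\mathbb R:\ \|v\|\le2w,\ w\le r_0\},\qquad \mathcal Y_u=\{(v,w)\in\mathcal Y_0:\ \langle u,v\rangle\le w\}.$$
These sets have $\ell_p$-diameter at most $2\sqrt5\,r_0(N+1)^\alpha\le D$. For every $u$ we use the same function
$$f(x,v,w)=-\phi(x)+\ell\big(\langle v,x\rangle-\tfrac\delta4w-\tfrac12\|v\|^2-\tfrac12w^2\big).$$
Let $\mathcal K$ be the convex hull of the point $\frac\delta4u$ and the ball of radius $\delta/8$ about the origin. Then $h_{\mathcal K}(v)=\frac\delta4\max\{\langle u,v\rangle,\|v\|/2\}$.

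On $\mathcal Y_u$ we have $h_{\mathcal K}(v)\le\delta w/4$, so $\psi=0$ on $\mathcal K$. For $\|v\|\le r_0$, the choice $w=4h_{\mathcal K}(v)/\delta\le\|v\|$ is feasible. Hence $\psi$ encloses $\mathcal K$ with reach $r_0$.

Let $x$ be an $(\epsilon,\epsilon_H)$-local minimum. Write $4\bar x/\delta=\lambda u+(1-\lambda)z$ with $\lambda\in[0,1]$ and $\|z\|\le\frac12$. Lemma 6 gives $(1+\lambda)/2\ge\sqrt{1-112/b}\ge0.95$, so $\lambda\ge0.9$. Therefore $\|4x/\delta-u\|\le0.15+16/b\le\frac14$, which implies
$$\langle u,x\rangle>\|x\|/2.\tag{13}$$

Consider an algorithm that makes at most $T$ projections, and fix its random bits. Run it on $\mathcal Y_0$, obtaining answers $(v_i,w_i)$ and an output $x$. Now draw $u$ uniformly from the sphere. By Proposition 3(d), with probability at least $1-(T+1)e^{-N/8}$ we have $\langle u,v_i\rangle\le\|v_i\|/2$ for all $i$, and also $\langle u,x\rangle\le\|x\|/2$.

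On this event every answer lies in $\mathcal Y_u\subseteq\mathcal Y_0$, so it is also the projection onto $\mathcal Y_u$. The run on $\mathcal Y_u$ is then identical, and its output violates (13). Success with probability $2/3$ thus requires $(T+1)e^{-N/8}\ge2/3$. ∎

### C.4 PROOF OF THEOREM 5

Use the graph, the matrix $M$ and the constant $b$ of Section C.2, and let $\vartheta$ be the threshold in Proposition 4. Set $\epsilon_H=1/b^2$, $n=3N$ and $\epsilon=1/n$, so that $a=1/b$. For large $N$, conditions (2) and (7) hold and $\delta\le N^{-1/2}$.

Treat $t$ in (12) as one more minimization variable, and consider
$$\Phi(x,t)=\psi(x;t)+\tfrac a2\vartheta t^2-\phi(x).$$
The coupling $(x,t)\mapsto(x-t\omega,-x-t\omega,0)$ has norm $\sqrt2$, and the added term has curvature at most $a$. So the bounds stated after (9) remain valid. The origin is stationary and has value zero.

Suppose $\mathrm{mc}\le\vartheta-\zeta$. For $\|(x,t)\|\le\delta$, let $\mathrm d\le\delta$ be the distance from $x$ to $\mathcal K_{|t|}$. Since $\psi$ is nonincreasing in $t$, (10) gives $\psi(x;t)\ge\psi(x;|t|)\ge\mathrm d^2/4$. By (11) and the Cauchy–Schwarz inequality,
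$$x^TMx\le\big(\sqrt{\vartheta-\zeta}\,|t|+\mathrm d\big)^2\le\vartheta t^2+\vartheta\,\mathrm d^2/\zeta.$$
Hence $\Phi(x,t)\ge(\frac14-\frac a{2\zeta})\mathrm d^2\ge0$, and the origin minimizes $\Phi$ over the ball.

Suppose $\mathrm{mc}\ge\vartheta+\zeta$. Take $t=\delta/2$, and let $x$ be a vertex of $\mathcal K_t$ attaining (11). Then $\|(x,t)\|\le\delta$ and $\psi(x;t)=0$. By (8),
$$\Phi(x,t)\le-a\zeta\delta^2/8+\tau/8=-(b\zeta-1)\tau/8<-\tau.$$
So the origin is not an $(\epsilon,\epsilon_H)$-local minimum.

On these instances $k$ is constant and $\mathsf P=n^{O(1)}$, so Theorem 1 gives the last assertion. ∎

## D AUXILIARY PROPOSITIONS

*Proof of Proposition 1.* (a) By (2), $\rho_\Phi\delta^3\le\tau$. For a unit vector $v$,
$$-2\tau\le\Phi(x+\delta v)+\Phi(x-\delta v)-2\Phi(x)\le\delta^2v^T\nabla^2\Phi(x)v+\tau/3,$$
which proves the first claim. For the converse, Taylor's theorem bounds the decrease on the ball by $\tau/2+\tau/4+\tau/6\le\tau$.

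(b) Let $\bar x$ minimize $\Phi(\cdot)+4\epsilon_H\|\cdot-x\|^2$ over the ball of radius $\delta$ about $x$. Comparing with $x$ gives $4\epsilon_H\|\bar x-x\|^2\le\tau$, so $\|\bar x-x\|\le\delta/2$. The minimizer is interior, so $\nabla\Phi(\bar x)=-8\epsilon_H(\bar x-x)$. Comparing with $\bar x+h$ gives the stated inequality. At a local minimizer of a function with Lipschitz gradient, every direction has nonnegative curvature for some element of the Clarke generalized Hessian (Guan & So, 2026, Lemma 2.3). Applying this at $\bar x$ proves the last claim. ∎

**Proposition 2** (Lin et al., 2020, Lemma 4.3). Let $f$ be $L$-smooth and $\mu$-strongly concave in $y$, and let $\mathcal Y$ be compact and convex. Then $y^*(\cdot)$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $(L+\kappa L)$-Lipschitz.

**Proposition 3.** In (a) and (c), the conclusion holds with probability at least $1-\beta$.

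(a) (Pinelis, 1994; Tropp, 2012.) The average of $O(1+\sigma^2\nu^{-2}\log(2/\beta))$ independent centered vectors of norm at most $\sigma$ has norm at most $\nu$. The same holds for symmetric $N\times N$ matrices in spectral norm, with $\log(2N/\beta)$ in place of $\log(2/\beta)$.

(b) (Nemirovski, 2004.) Consider a convex-concave function with $L'$-Lipschitz gradient on a product of compact convex sets of diameter $R'$. The extragradient method reaches duality gap $\nu$ with $O(1+L'R'^2/\nu)$ gradients and projections.

(c) (Kuczyński & Woźniakowski, 1992.) For a symmetric $N\times N$ matrix of norm at most $L$, the randomized Lanczos method finds a unit vector whose Rayleigh quotient is within $\nu$ of the smallest eigenvalue. It uses $O(1+\sqrt{L/\nu}\log(2N/\beta))$ products.

(d) (Ball, 1997, Lemma 2.2.) If $u$ is uniform on the unit sphere of $\mathbb R^N$, then $\Pr(\langle u,v\rangle>\|v\|/2)\le e^{-N/8}$ for every fixed $v$.

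Randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) is the hypothesis that there are constants $c,\zeta'>0$ with the following property. No randomized algorithm running in time $O(2^{cN})$ distinguishes satisfiable 3CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a $\zeta'$ fraction of the clauses. The standard gap-preserving reductions from 3SAT to Max-Cut have linear size (Papadimitriou & Yannakakis, 1991). Together with the PCP theorem, they give the following statement.

**Proposition 4.** There are constants $\zeta,c_0>0$ for which the following problem is NP-hard and, under randomized Gap-ETH, has no randomized algorithm running in time $O(2^{c_0N})$. Given a multigraph with $N$ vertices and $O(N)$ edges, and a threshold $\vartheta\in[\zeta,1-\zeta]$, decide whether its maximum cut fraction is at least $\vartheta+\zeta$ or at most $\vartheta-\zeta$.
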